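\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\begin{document}

\title{List Decodability near the Johnson Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A'(n,d,e)$ be the largest list that a binary code of length $n$ and minimum distance $d$ can have at radius $e$, and let $J$ be the Johnson radius. For all large $n$, with $d/n$ in a fixed closed subinterval of $(0,1/2)$, we determine $A'(n,d,e)$ up to polylogarithmic factors for $e\le J+c\sqrt n$, except when $e-J$ is within a polylogarithmic factor of $n^{1/3}$. At that point the list size jumps: for $e-J=n^{\gamma+o(1)}$ it is $n^{1+o(1)}$ if $0\le\gamma<1/3$, and $n^{1+\gamma+o(1)}$ if $1/3<\gamma<1/2$. For $e\le J-\mathrm{polylog}(n)$ we obtain its exact value.
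\end{abstract}

\section{Introduction}

A decoder that is asked to correct more errors than half the minimum distance must be allowed to answer with a list of candidates \cite{Elias57}. The basic combinatorial question is how long this list may have to be when only the length $n$ and the distance $d$ of the code are known. For binary codes and $e$ errors, the answer is $A'(n,d,e)$, the largest number of words at mutual distance at least $d$ in a Hamming ball of radius $e$.

Chee, Ge, Ji, Ling and Yin \cite{Chee} took up the exact determination of this function, and treated the radii $e\le4$. In most applications of list decoding, $d$ and $e$ are proportional to $n$. The central quantity is then the \emph{Johnson radius}
\[
J=J(n,d)=\tfrac12\Bigl(n-\sqrt{n(n-2d)}\Bigr).
\]
Lists have size at most $n$ when $e<J$, and at most $2n$ when $e=J$ \cite[Chapter 3]{Guruswami}. They can be exponentially long when $e\ge J+\Omega(n)$ \cite{GRS}. The exponential growth rate of $A'(n,d,e)$, and semidefinite programming bounds, are considered in \cite{Bachoc}.

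Our subject is the transition between these two regimes. We show that the list size reaches a plateau at the Johnson radius and stays there for about $n^{1/3}$ further errors. It then jumps by a factor of about $n^{1/3}$, after which each additional error adds, on average, about $n$ words to the list. Table \ref{summary} displays the results. The explicit quantity $M^*(n,d,e)$ is the integer form of the Johnson bound, and is defined in Section \ref{upper}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{$A'(n,d,e)$, where $s=e-J(n,d)$ and $L=(\log n)^{601}$}
\label{summary}
\medskip
\begin{tabular}{c|l|l}
\hline
 & Range of $s$ & List size\\
\hline\hline
(i) & $s\le-L$ & $cn/|s|\le A'\le Cn/|s|$, and $A'=M^*(n,d,e)$ if $d$ is even\\
(ii) & $-L\le s\le cn^{1/3}$ & $cn/L\le A'\le 3n$\\
(iii) & $L^2n^{1/3}\le s\le c\sqrt n$ & $ns/(8L^3)\le A'\le Cns$\\
(iv) & $s\ge c\sqrt n$ & $cs^2/n\le\log A'\le C(s^2/n)\log n$\\
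\hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
For every $0<\varepsilon<1/4$ there are positive constants $c$, $C$ and $n_0$ such that Table \ref{summary} holds whenever $n\ge n_0$, $\varepsilon n\le d\le(1/2-\varepsilon)n$ and $1\le e\le n/2$.
\end{theorem}

The upper bounds rest on known arguments. The bound in (i) is Johnson's \cite{Johnson}. The others come from bounds for spherical codes, due to Balla \cite{Balla} in (ii), Levenshtein \cite{Levenshtein} in (iii), and Kabatiansky and Levenshtein \cite{KL} in (iv). We include short proofs of the forms we need. The lower bound in (iv) is the usual random one, as in \cite{GRS}. Our contribution is the lower bounds in (i)--(iii), which hold at every relative distance and every large length.

The closest predecessor of (iii) concerns unrestricted codes of relative distance tending to $1/2$. A code of distance $n/2-s$ has $O(ns)$ words when $1\le s=o(\sqrt n)$, by a bound of McEliece \cite[Chapter 17]{MS}, and at most $(2+o(1))n$ words when $s=o(n^{1/3})$ \cite{Balla}. For special lengths, the codes of Sidel'nikov \cite{Sidelnikov} and Kasami \cite{Kasami} have order $ns$ words with $s$ of order $n^{1/3}$ and $n^{1/2}$, respectively. We start from a nonbinary code of the same kind. The difficulty is to give its words an arbitrary length and an arbitrary density of ones while disturbing their distances by much less than $\sqrt n$, the error that independent random choices would cause.

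For this purpose we construct nearly square $0$--$1$ matrices that are as balanced as integrality permits (Theorem \ref{design}). They also yield (i) and (ii). Block designs are the perfectly balanced case. Their existence under the divisibility conditions was proved by Wilson \cite{Wilson} for a sufficiently large number of blocks, and by Kuperberg, Lovett and Peled \cite{KLP} for a number of blocks exceeding a large power of the number of points. At density $1/2$, nearly square partial Hadamard matrices are known \cite{Hadamard}. Burgess, Danziger, Horsley and Javed \cite{BDHJ} attain the integer Johnson bound by codes in which every coordinate is used by at most two codewords.

\subsection{Preliminaries}

Logarithms are natural, and $[v]=\{1,\dots,v\}$. We identify a binary word with its support. Codes need not be linear. By translation, $A'(n,d,e)$ is the largest size of a code of length $n$ and distance at least $d$ whose words have weight at most $e$. If the weights must equal $e$, the largest size is $A(n,d,e)$. Elias \cite[Proposition 10(c)]{Elias91} showed that
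\begin{equation}\label{odd}
A'(n,d,e)=A'(n+1,d+1,e)\qquad\text{for odd $d$,}
\end{equation}
so the exact values for odd $d$ follow from those for even $d$.

The all-one vector is $\one$, and the indicator vector of $S$ is $\one_S$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. In a matrix equation, $O(x)$ denotes a matrix of norm $O(x)$. The entrywise product satisfies $\|F\circ G\|\le\|F\|\,\|G\|$. The scalar inequalities of Chernoff (also for hypergeometric variables), Hoeffding, Bernstein and Azuma are used in their standard forms.

\section{Upper Bounds on $A'(n,d,e)$}\label{upper}

Let $1\le e\le n/2$. For a positive integer $M$, write $Me=\kappa n+t$ with $0\le t<n$, and consider the inequality
\begin{equation}\label{johnson}
d\binom M2\le(n-t)\kappa(M-\kappa)+t(\kappa+1)(M-\kappa-1).
\end{equation}

\begin{proposition}[cf.\ Johnson \cite{Johnson}]\label{necessary}
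If $A'(n,d,e)\ge M$, then \eqref{johnson} holds.
\end{proposition}

\begin{proof}
Take $M$ codewords of weight at most $e$, and let $k_i$ of them contain coordinate $i$. Their pairwise distances sum to $\sum_i k_i(M-k_i)$. Subject to $\sum_i k_i\le Me\le Mn/2$, this sum is greatest when $\sum_i k_i=Me$ and the $k_i$ differ by at most one.
\end{proof}

The right side of \eqref{johnson} equals $M^2e(n-e)/n-t(n-t)/n$. Put
\[
\Delta=dn-2e(n-e)=2(J-e)(n-J-e).
\]
If $e<J$, then \eqref{johnson} implies $M\le dn/\Delta$, and we define $M^*(n,d,e)$ as the largest $M$ satisfying \eqref{johnson}. Conversely, \eqref{johnson} holds whenever $n/d\le M\le dn/(2\Delta)$, and it holds for $M=1$. Hence
\begin{equation}\label{order}
M^*(n,d,e)=\Theta_\varepsilon\bigl(n/(J-e)\bigr)\qquad\text{if $\varepsilon n\le d\le(1/2-\varepsilon)n$ and $e<J$.}
\end{equation}

For larger radii we pass to spherical codes. The proof of part (a) below is Balla's \cite{Balla}.

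\begin{lemma}\label{sphere}
Let $n\ge8$, and suppose that $M$ unit vectors in $\R^n$ have pairwise inner products at most $\alpha$, where $\alpha>0$.
\begin{enumerate}[(a)]
\item If $\alpha\le n^{-2/3}/4$, then $M\le3n$.
\item If $1/n\le\alpha\le1/\sqrt{8n}$, then $M\le8\alpha n^2$.
\item If $k=\lceil24\alpha^2n\rceil\le n$, then $M\le3(6n)^{k+1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the vectors $u_1,\dots,u_M$. Let $t=\langle u_i,u_j\rangle$ for independent uniform $i,j$, and let $t_+,t_-$ be its positive and negative parts. The $l$th entrywise power of the Gram matrix is positive semidefinite, with trace $M$ and rank at most $\binom{n+l-1}{l}$. Thus, for $l\ge1$ (cf.\ \cite{Welch}),
\[
\E t^l\ge0,\qquad \E t^{2l}\ge\binom{n+l-1}{l}^{-1},\qquad \E t_+^l\le\alpha^l+1/M.
\]
In particular, $\E t_-^l\le\alpha^l+1/M$ for odd $l$, and $\E t_-^2\ge1/n-\alpha^2-1/M$.

(a) Fix $i$, and put $\gamma_j=\langle u_i,u_j\rangle_-$, $a=\sum_j\gamma_j^2$ and $y=\sum_j\gamma_ju_j$. Then
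\[
a^2=\langle u_i,y\rangle^2\le\|y\|^2\le a+\alpha\Bigl(\sum_j\gamma_j\Bigr)^2,
\]
so $a\le1+\sqrt\alpha\sum_j\gamma_j$. Averaging over $i$ gives $\E t_-^2\le1/M+\sqrt\alpha(\alpha+1/M)$. Therefore $(2+\sqrt\alpha)/M\ge1/n-\alpha^2-\alpha^{3/2}\ge3/(4n)$, and $M\le3n$.

(b) We may assume $M\ge8n$. By the Cauchy--Schwarz inequality,
\[
\frac9{16n^2}\le(\E t_-^2)^2\le\E t_-\cdot\E t_-^3\le2\alpha\Bigl(\alpha^3+\frac1M\Bigr)\le\frac1{32n^2}+\frac{2\alpha}M,
\]
which gives the bound.

(c) Put $\beta=\sqrt{k/(6n)}\ge2\alpha$. Then $\E t^{2k}\ge\beta^{2k}$, so
$\beta^{2k+1}\le\E|t|^{2k+1}\le2\alpha^{2k+1}+2/M$. It follows that $M\le3\beta^{-2k-1}$.
\end{proof}

\begin{proposition}\label{embed}
Let $0<d<n/2$, $\rho=J/n$ and $s=e-J$. There are $A'(n,d,e)$ unit vectors in $\R^n$ with pairwise inner products at most $\max\{s,1\}/(\rho^2n)$.
\end{proposition}

\begin{proof}
We have $d=2\rho(1-\rho)n$. If $u$ and $w$ have weights at most $e$ and distance at least $d$, then
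\[
\langle u-\rho\one,w-\rho\one\rangle\le(\tfrac12-\rho)(|u|+|w|)-\tfrac d2+\rho^2n\le(1-2\rho)s.
\]
Also $\|u-\rho\one\|^2\ge\rho^2n$. Now normalize the vectors $u-\rho\one$.
\end{proof}

\section{Determining $A'(n,d,e)$}\label{lower}

A family of $b$ subsets of $[v]$, called \emph{blocks} and not necessarily distinct, is a \emph{balanced $(v,b,r)$ system} if
\begin{enumerate}[(i)]
\item every point lies in exactly $r$ blocks;
\item the sizes of any two blocks differ by at most one;
\item the numbers of blocks containing any two pairs of points differ by at most one.
\end{enumerate}
The following result is proved in Section \ref{systems}. We have not tried to reduce the exponent.

\begin{theorem}\label{design}
There is an absolute constant $C_0$ with the following property. Let $v\ge2$, $1\le r\le b/2$ and $\Lambda=\lceil C_0(b/r)\log b\rceil$. If $b\ge\Lambda^{600}v$, then a balanced $(v,b,r)$ system exists.
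\end{theorem}

In this section $L=(\log n)^{601}$, and implied constants may depend on $\varepsilon$.

\subsection{Beyond the Johnson Radius}

Our outer code is a punctured ovoid code \cite{CK} when $q=Q$, and an extended Kasami code \cite{Kasami} when $q=2$. We need the alphabet sizes in between as well.

\begin{lemma}\label{outer}
Let $2\le q\le Q$ be powers of two. There is a $q$-ary code of length $Q^2$ and size $Q^3q$ in which any two words agree in at most $(Q^2+Q)/q$ positions.
\end{lemma}

\begin{proof}
Fix an additive surjection $\pi:\F_Q\to\F_q$. For $(\alpha,\beta,\gamma)\in\F_Q\times\F_{Q^2}\times\F_q$, take the word
\[
f(x)=\pi\bigl(\alpha x^{Q+1}+\beta x+\beta^Qx^Q\bigr)+\gamma,\qquad x\in\F_{Q^2}.
\]
It depends additively on the triple, so it suffices to count the zeros of $f$ for a nonzero triple. If $\alpha\ne0$, the argument of $\pi$ equals $\alpha(x+\beta^Q/\alpha)^{Q+1}+\beta^{Q+1}/\alpha$. It takes each value at most $Q+1$ times, so $f$ has at most $(Q+1)Q/q$ zeros. If $\alpha=0$ and $\beta\ne0$, it takes each value $Q$ times, and $f$ has $Q^2/q$ zeros. If $\alpha=\beta=0$, then $f$ has none.
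\end{proof}

We concatenate this code with a balanced system on $q$ points. Concatenation alone is not enough. The density of an inner column is a multiple of $1/q$, and rounding the desired density to such multiples can add order $n/q^2$ to every intersection. We remove this systematic error by adding a little independent noise.

\begin{proposition}\label{concat}
Let $\varepsilon/2\le\rho\le1/2$ and $L^2n^{1/3}\le s\le\sqrt n$, with $n$ large. There are at least $ns/(8L^3)$ subsets of $[n]$ whose sizes are $\rho n+o(s)$ and whose pairwise intersections have size at most $\rho^2n+o(s)$. The error terms are uniform in $\rho$ and $s$.
\end{proposition}

\begin{proof}
Choose a power of two $Q$ with $s/(2L^2)<Q\le s/L^2$, and put $b=\lfloor n/Q^2\rfloor$. Choose a power of two $q$ with $L\le b/q<2L$. Then $2\le q\le Q$, because $b\ge\lfloor L^4\rfloor$ and $Q^3>n/8$. The code of Lemma \ref{outer} has size
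\[
Q^3q\ge\frac{Qn}{4L}\ge\frac{ns}{8L^3},
\]
and this size is at most $n^{3/2}$.

By Theorem \ref{design}, a balanced $(q,b,\lfloor\rho b\rfloor)$ system exists. Let $p_j$ be the proportion of ones in column $j$ of its $q\times b$ incidence matrix. Then $|p_j-\rho|\le2/q$. Turn the outer codewords into binary words in three steps, with all random choices independent.
\begin{enumerate}[(1)]
\item For each outer position $x$, choose a uniform bijection from $\F_q$ to the rows of the incidence matrix. In every codeword, replace the symbol at $x$ by its row. The new coordinates are the pairs $(x,j)$.
\item In each word, keep the bit at $(x,j)$ with probability $\theta_j$, and otherwise overwrite it. If $p_j>\rho$, take $\theta_j=\rho/p_j$ and overwrite with $0$. If $p_j\le\rho$, take $\theta_j=(1-\rho)/(1-p_j)$ and overwrite with $1$.
\item Append to each word $n-Q^2b<Q^2$ independent bits of mean $\rho$.
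\end{enumerate}
Every bit now has mean $\rho$, and $1-\theta_j=O(1/q)$.

Consider two words whose outer codewords agree in $z$ positions. The covariance of their bits at $(x,j)$ is $\theta_j^2p_j(1-p_j)$ if the outer symbols at $x$ agree, and $-\theta_j^2p_j(1-p_j)/(q-1)$ otherwise. Their expected intersection size is therefore
\begin{equation}\label{mean}
\rho^2n+\frac{qz-Q^2}{q-1}\sum_j\theta_j^2p_j(1-p_j)\le\rho^2n+\frac{Qb}{4(q-1)}\le\rho^2n+QL.
\end{equation}

We bound the deviation from this mean in four parts, each with failure probability at most $n^{-5}$.
\begin{itemize}
\item After step (1), the intersection size is a sum of $Q^2$ independent terms. Since the inner system is balanced, each term ranges over an interval of length at most one. The deviation is $O(Q\sqrt{\log n})$.
\item Given the bijections, the change made in step (2) is a sum of independent terms of absolute value at most one, with total variance $O(Q^2b/q)=O(Q^2L)$. It differs from its conditional mean by $O(Q\sqrt{L\log n})$.
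\item This conditional mean is a sum of $Q^2$ independent terms, each of size $O(b/q)=O(L)$. Its deviation is $O(QL\sqrt{\log n})$.
\item The deviation due to step (3) is $O(Q\sqrt{\log n})$.
\end{itemize}
The same estimates apply to the weight of a word, whose mean is $\rho n$. There are at most $n^3$ words and pairs of words, and $QL\sqrt{\log n}=o(s)$. So the family has the required properties with positive probability.
\end{proof}

\subsection{Below the Johnson Radius}

\begin{proposition}\label{exact}
Let $d$ be even, $1\le e\le n/2$, and $2\le M\le n/\lceil C_0(n/e)\log n\rceil^{600}$. Then $A'(n,d,e)\ge M$, $A(n,d,e)\ge M$ and \eqref{johnson} are equivalent.
\end{proposition}

\begin{proof}
By Proposition \ref{necessary}, it suffices to deduce $A(n,d,e)\ge M$ from \eqref{johnson}. Take the rows of the incidence matrix of a balanced $(M,n,e)$ system. They have weight $e$, and their pairwise distances sum to the right side of \eqref{johnson}. These distances are even, differ by at most two, and have average at least $d$. As $d$ is even, each is at least $d$.
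\end{proof}

\subsection{Piecing Together}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose first that $d$ is even and $s\le-L/2$. If $e<d/2$, then $A'=M^*=1$. Otherwise $n/e\le2/\varepsilon$, and $M^*=O(n/L)$ by \eqref{order}. Propositions \ref{necessary} and \ref{exact} then give $A'(n,d,e)=A(n,d,e)=M^*(n,d,e)$. For odd $d$, use \eqref{odd} and $J(n+1,d+1)=J(n,d)+O(1)$. This proves (i). The lower bound in (ii) follows by applying (i) at radius $\lfloor J-L\rfloor$.

The upper bounds in (ii), (iii) and (iv) follow from Proposition \ref{embed} and the three parts of Lemma \ref{sphere}. If $k>n$ in part (c), the bound $A'\le2^n$ suffices.

For the remaining lower bounds, put $\rho=(J+s/2)/n$. Then $\rho\ge\varepsilon/2$ and $1-2\rho\ge\sqrt{\varepsilon/2}$. Moreover,
\[
\rho n=e-s/2,\qquad 2\rho(1-\rho)n\ge d+(1-2\rho)s.
\]
Let $\eta=\sqrt\varepsilon/10$. Sets with sizes within $\eta s$ of $\rho n$, and with intersections of size at most $\rho^2n+\eta s$, thus have weights at most $e$ and distances at least $d$. Proposition \ref{concat} now gives (iii).

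For (iv), take words with independent bits of mean $\rho$. A given word or pair violates these conditions with probability at most $2\exp(-2\eta^2s^2/n)$. A union bound gives the result when $s^2/n$ exceeds a sufficiently large constant. For smaller $s$ it follows from (ii) and monotonicity in $e$.
\end{proof}

\section{Constructing Balanced Systems}\label{systems}

We now prove Theorem \ref{design}. Write $vr=\kappa b+t$ with $0\le t<b$. We need $t$ blocks of size $\kappa+1$ and $b-t$ blocks of size $\kappa$. We use the standard fact that $v$ integers in $[0,v-1]$, differing by at most one and having even sum, are the degrees of a simple graph.

If $\kappa=0$, singletons and empty blocks suffice. If $\kappa=1$, form a multigraph with $t$ edges from copies of the complete graph and a simple graph whose degrees differ by at most one. Its degrees are at most $r$, and singletons complete the system. So assume $\kappa\ge2$. Then $v\ge4$, and every block size $k$ that occurs satisfies
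\[
2\le k\le v-2,\qquad r/(2b)\le k/v\le3/5.
\]
From now on $k$ is a size that occurs at least $b/2$ times, and $p=k/v$.

The \emph{Gram matrix} of a family of blocks is $\sum_B\one_B\one_B\T$. We start from a random family and correct its Gram matrix, using blocks reserved in advance as in the absorbing method \cite{RRS}. The correction is recursive. We first reduce the norm of the error, and then confine the error to two slightly overlapping halves of the point set.

In this section implied constants are absolute, and $C_0$ is large compared with all of them. Note that $p\Lambda\ge(C_0/2)\log b$. We call a list of estimates \emph{likely} if each fails with probability at most $b^{-10}$. Each random experiment below involves $O(b^5)$ such estimates, so they hold simultaneously with positive probability.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} takes the following form. Let $Y_i$ be independent random matrices with at most $b$ rows and at most $b$ columns. Suppose that $\|Y_i\|\le R$, and that $\sum\E Y_iY_i\T$ and $\sum\E Y_i\T Y_i$ have norm at most $V$. Then it is likely that
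\begin{equation}\label{bern}
\Bigl\|\sum(Y_i-\E Y_i)\Bigr\|\le\sqrt{\Lambda V}+\Lambda R.
\end{equation}
For $Y_i=u_iu_i\T$ with $\|u_i\|^2\le R$ and $\|\sum\E u_iu_i\T\|\le\mu$, we may take $V=R\mu$. In particular, it is then likely that
\begin{equation}\label{cols}
\Bigl\|\sum u_iu_i\T\Bigr\|\le2\mu+2\Lambda R.
\end{equation}
The left side is the squared norm of the matrix with columns $u_i$.

\subsection{Switches}

For $X\subseteq[v]$, let $\Err(X)$ be the group of symmetric integer matrices supported on $X\times X$ with zero diagonal and zero row sums. Let $P_X$ be the orthogonal projection onto the zero-sum vectors supported on $X$.

A \emph{switch} is an ordered pair $(B,B')$ of $k$-subsets of $[v]$. Its \emph{vector} is $\sigma=\one_B-\one_{B'}$, and its \emph{support} is $S=B\triangle B'$. To \emph{reset} it, choose a zero-sum vector $\tau\in\{0,\pm1\}^v$ with support $S$, and replace the two blocks by
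\[
(B\cap B')\cup\{x:\tau_x=1\}\quad\text{and}\quad(B\cap B')\cup\{x:\tau_x=-1\}.
\]
This preserves block sizes and point degrees, and adds $\frac12(\tau\tau\T-\sigma\sigma\T)\in\Err(S)$ to the Gram matrix. A family of switches \emph{realizes} $E$ if it can be reset so that the total added is $E$.

Let $W\subseteq[v]$ with $|W|\ge4$. A \emph{$W$-switch} is obtained by choosing $B$ uniformly, and letting $B'$ be its image under a uniform permutation of $W$. Each of the two blocks is a uniform $k$-set. By symmetry, $\E\sigma\sigma\T$ is a multiple of $P_W$. It has norm at most $2$, and its off-diagonal entries have absolute value at most $1/(|W|-1)$.

\begin{lemma}\label{switch}
A $W$-switch has the following properties.
\begin{enumerate}[(a)]
\item $\Pr(x,y\in S)\ge\Lambda^{-2}$ for distinct $x,y\in W$.
\item If $|W|=4$, each zero-sum sign vector on $W$ equals $\sigma$ with probability at least $\Lambda^{-2}$.
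\item If $Z\subseteq W$ and $|Z|\ge\Lambda$, it is likely that $|S\cap Z|\ge|Z|/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given their common size, $B\cap W$ and $B'\cap W$ are independent uniform subsets of $W$. By Jensen's inequality,
\[
\Pr(\sigma_x=1,\sigma_y=-1)\ge\Pr(x\in B,y\notin B)^2\ge p^2(1-p)^2,
\]
which gives (a). The probability in (b) is at least $p^2(1-p)^2/24$. For (c), Chernoff's bounds give $|B\cap Z|\ge p|Z|/2$ and $|B\cap W|\le0.8|W|$. Given such a $B$, they show that $B'$ misses at least a tenth of $B\cap Z$. The total failure probability is $\exp(-\Omega(p\Lambda))$.
\end{proof}

Errors on small sets are corrected directly.

\begin{lemma}\label{small}
Let $4\le m=|X|<\Lambda^{20}$, and let $D$ be a positive integer. For each $4$-subset $W$ of $X$, take $\Lambda^3m^3D$ independent $W$-switches. There are at most $\Lambda^{143}D$ switches in all, and it is likely that they realize every $E\in\Err(X)$ with $\|E\|\le D$.
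\end{lemma}

\begin{proof}
Call a symmetric matrix \emph{basic} if, for four distinct points $x,y,z,w$, it is $1$ on the pairs $xy,zw$, is $-1$ on $xz,yw$, and is zero elsewhere. It is realized by one switch with sign classes $\{x,z\}$ and $\{y,w\}$. By Lemma \ref{switch}(b), it is likely that every basic matrix on $X$ has at least $m^3D$ such switches.

If row $x$ of $E$ is nonzero, choose $y,z$ with $E_{xy}>0>E_{xz}$ and any fourth point $w$, and subtract the corresponding basic matrix. The sum of the absolute values in row $x$ decreases. The sum over the whole matrix, which is at most $m^2D$, does not increase. When row $x$ is zero, discard $x$ and continue. Since $\Err(X')=\{0\}$ for $|X'|=3$, this writes $E$ as a sum of at most $m^3D$ basic matrices.
\end{proof}

\subsection{Reducing the Error}

Let $m=|X|\ge\Lambda^{20}$ and $\Lambda^{12}m\le N\le b$. Consider a batch of $N$ independent $X$-switches, with vectors $\sigma_i$ and supports $S_i$. Matrices in this subsection are indexed by $X$. Put
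\[
D_i=\operatorname{diag}(\one_{S_i}),\quad \xi_i=P_X\one_{S_i},\quad \mu=N\Pr(x\in S_1),\quad \nu=N\Pr(x,y\in S_1),
\]
where $x\ne y$ are points of $X$. Then $\nu\ge N/\Lambda^2$. Call the batch \emph{regular} if it satisfies the conclusions of the next lemma.

\begin{lemma}\label{regular}
It is likely that $|S_i|\ge m/\Lambda$ for all $i$, that
\[
\sum\xi_i\xi_i\T=O(N),\qquad \sum\sigma_i\sigma_i\T=\mu P_X+O(N/\Lambda^5),\qquad \sum D_i=\mu I+O(N/\Lambda^5),
\]
and that, simultaneously for all real matrices $F$ with zero diagonal,
\begin{equation}\label{mask}
\sum D_iFD_i=\nu F+O(N\|F\|/\Lambda^5).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, $\E\xi_i\xi_i\T$ is a multiple of $P_X$ of norm at most one. Since $\sqrt{\Lambda mN}+\Lambda m=O(N/\Lambda^5)$, everything except \eqref{mask} follows from Lemma \ref{switch}(c) and \eqref{bern}.

Put $c_i=|S_i|/m$ and $\delta=\sum c_i\xi_i$. The left side of \eqref{mask} is the entrywise product of $F$ with
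\[
\sum\one_{S_i}\one_{S_i}\T=\Bigl(\sum c_i^2\Bigr)\one\one\T+\delta\one\T+\one\delta\T+\sum\xi_i\xi_i\T,
\]
whose off-diagonal entries have mean $\nu$. It is likely that the scalar $\sum c_i^2$, the entries of $\delta$, and the matrix $\sum\xi_i\xi_i\T$ are all within $O(N/\Lambda^5)$ of their means. Now use $F\circ(\delta\one\T)=\operatorname{diag}(\delta)F$ and $\|F\circ G\|\le\|F\|\|G\|$.
\end{proof}

\begin{lemma}\label{halve}
Let $D\ge\Lambda^8m$ and $N=\Lambda^4D$. For every $E\in\Err(X)$ with $\|E\|\le D$, a regular batch of $N$ $X$-switches realizes some $E^*$ with $\|E-E^*\|\le D/2$.
\end{lemma}

\begin{proof}
Put $F=2E/\nu$, so that $\|F\|\le2/\Lambda^2$. We use Krivine's device \cite{Krivine}. The matrix with entries $\sin(2\pi F_{xy})$ has norm at most $\sinh(2\pi\|F\|)<1$. So there is a centred Gaussian vector $\zeta$ with unit variances and these off-diagonal covariances. By the arcsine law, $g_x=\frac12\operatorname{sgn}\zeta_x$ satisfies $\E g_xg_y=F_{xy}$ for $x\ne y$.

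Reset each switch independently, as follows. Let $S$ be its support, and $\ell=|S|$. Take a fresh copy of $g$ and a uniform perfect matching of $S$. On each matched pair $x,x'$, independently choose $(\tau_x,\tau_{x'})=\pm(1,-1)$ so that $\tau_x$ has conditional mean $g_x-g_{x'}$. For distinct $x,y\in S$,
\begin{align*}
\E\tau_x\tau_y&=-\frac1{\ell-1}+\frac{\ell-2}{\ell-1}\,\E\bigl(F_{xy}-F_{x'y}-F_{xy'}+F_{x'y'}\bigr)\\
&=-\frac1{\ell-1}+\frac{\ell-2}{\ell-3}F_{xy}+a_x+a_y.
\end{align*}
Here $(x',y')$ is a uniform pair of distinct points of $S\setminus\{x,y\}$. The number $a_x$ is a combination of $\sum_{z\in S}F_{xz}$ and $\sum_{z,w\in S}F_{zw}$, with coefficients $O(\ell^{-1})$ and $O(\ell^{-2})$, so $a_x=O(\ell^{-1/2})$. The matrix $\E\tau\tau\T$ has unit diagonal on $S$, and is unchanged on multiplication by $P_S$ from both sides. Hence
\begin{equation}\label{cov}
\E\tau\tau\T=P_S(I+F)P_S+O(\ell^{-1/2}).
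\end{equation}

We have $P_{S_i}=(P_X-R_i)D_i$, where $R_i=\xi_i\one\T/|S_i|$. Regularity gives $\sum R_iR_i\T=O(\Lambda^2N/m)$. By the Cauchy--Schwarz inequality, $\sum R_iG_i=O(\Lambda N/\sqrt m)$ for any matrices $G_i$ of norm $O(1)$. Summing \eqref{cov}, we obtain
\[
\sum\E\tau_i\tau_i\T=P_X\Bigl(\sum D_i(I+F)D_i\Bigr)P_X+O(N/\Lambda^5)=\mu P_X+2E+O(N/\Lambda^5).
\]
By \eqref{bern}, some outcome has $\sum\tau_i\tau_i\T$ within $O(N/\Lambda^5)$ of this mean. It realizes a matrix $E+O(N/\Lambda^5)=E+O(D/\Lambda)$.
\end{proof}

\subsection{Splitting the Error}

Again let $m=|X|\ge\Lambda^{20}$. Partition $X$ into $U,Y,Z$, where $|Z|=\lceil m/\Lambda\rceil$ and the sizes of $U$ and $Y$ differ by at most one. Put $N=\Lambda^{20}m$ and $\ell=N/|Y|\ge\Lambda^{20}$.

Let $j_0=\lceil\log_2b\rceil$. Define $y_j=|Y|$ for $j\le j_0$, and then $y_{j+1}=\lceil y_j/2\rceil$ until we reach $y_h=1$. Note that $h\le\Lambda$. For $1\le j\le h$, batch $j$ consists of $N$ independent switches. Each is a $(U\cup Z\cup Y')$-switch for its own uniformly chosen $y_j$-subset $Y'$ of $Y$. We call these batches a \emph{separator} for $X$.

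For $x\in U$ and $y\in Y$, let $n_j(x,y)$ count the supports in batch $j$ that contain both points. By Lemma \ref{switch}(a), its mean $\nu_j$ satisfies
\[
\ell y_j/\Lambda^2\le\nu_j\le\ell y_j.
\]
By Lemmas \ref{switch} and \ref{regular} and by \eqref{bern}, the following are likely.
\begin{enumerate}[(i)]
\item The first $j_0$ batches are regular.
\item $|n_j(x,y)-\nu_j|\le\nu_j/8$ for all $j,x,y$.
\item Every support has at least $m/\Lambda^2$ points in $Z$.
\item The sum $\sum\sigma_i\sigma_i\T$ over all batches is within $O(N/\Lambda^9)$ of its mean.
\end{enumerate}
Call the separator \emph{regular} if they hold.

\begin{lemma}\label{separate}
For every $E\in\Err(X)$ with $\|E\|\le\Lambda^8m$, a regular separator realizes some $E^*$ such that $E-E^*$ vanishes on $U\times Y$ and has norm at most $\Lambda^{30}m$.
\end{lemma}

\begin{proof}
Let $T$ be the $U\times Y$ block of $2E+\sum\sigma_i\sigma_i\T$. The mean in (iv) has norm at most $2\Lambda N$ and off-diagonal entries $O(\Lambda N/m)$. So $\|T\|\le3\Lambda N$, and every row of $T$ has norm at most $N/\Lambda^8$. We need vectors $\tau_i$ for which the $U\times Y$ block of $\sum\tau_i\tau_i\T$ is $T$. We choose their signs on $Y$, then on $U$, and then on $Z$. The middle step repeatedly expands a residual in a nearly tight frame, an idea also used in \cite{LV}.

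\medskip\noindent\emph{Signs on $Y$.}
Let $\beta_i\in\R^Y$ have independent uniform signs on $S_i\cap Y$, and zeros elsewhere. For $x\in U$, let $B_j=B_j(x)$ be the matrix with one column for each switch $i$ of batch $j$, equal to $\beta_i$ if $x\in S_i$ and to zero otherwise. The mean of $B_jB_j\T$ is diagonal, with entries $n_j(x,y)$. By (ii) and \eqref{bern}, it is likely that
\[
\Gamma_j=I-B_jB_j\T/\nu_j\quad\text{satisfies}\quad\|\Gamma_j\|\le1/4.
\]
The matrix $B_hB_h\T$ is itself diagonal, because $y_h=1$. Put $K_j=B_j\T/\nu_j$ for $j<h$, and $K_h=B_h\T(B_hB_h\T)^{-1}$. Then $\|B_j\|^2\le2\nu_j$ and $\|K_j\|^2\le2/\nu_j$, and the rows of $K_j$ have norm at most $2\sqrt{y_j}/\nu_j$.

Let $\bar t_1$ be row $x$ of $T$, written as a column. Define $\bar t_{j+1}=\Gamma_j\bar t_j$ and $\bar z_j=K_j\bar t_j$. Let $T_j$ and $\bar Z_j$ be the matrices whose rows, indexed by $x\in U$, are $\bar t_j$ and $\bar z_j$. We claim that it is likely that
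\begin{equation}\label{bar}
\|\bar z_j\|_\infty\le\Lambda^{-4},\qquad\|\bar Z_j\|^2=O(\Lambda^6N).
\end{equation}
For $j>j_0$ this follows from $\|\bar t_j\|\le4^{-j_0}N\le1$.

For $j\le j_0$, condition on the earlier batches, which determine $T_j$. The columns of $\bar Z_j$ are the independent vectors $a_i=D_iT_j\beta_i/\nu_j$, where $D_i=\operatorname{diag}(\one_{S_i})$. By Hoeffding's inequality, it is likely that their entries have absolute value at most $\sqrt\Lambda\,(N/\Lambda^8)/\nu_j\le\Lambda^{-4}$. With $\phi=\|T_j\|/\nu_j$, we have
\[
\|a_i\|^2\le m\phi^2,\qquad\|\E a_ia_i\T\|\le\phi^2,\qquad\|\beta_i\|^2\le m,\qquad\|\E\beta_i\beta_i\T\|\le1.
\]
Now $T_{j+1}=T_j-\sum a_i\beta_i\T$. By \eqref{mask}, the sum has mean $\sum D_iT_jD_i/\nu_j=T_j+O(\|T_j\|/\Lambda^3)$. Applying \eqref{bern} with $R=m\phi$ and $V=Nm\phi^2$ shows that $\|T_{j+1}\|\le\|T_j\|$ is likely. So $\phi\le3\Lambda^3$ throughout, and \eqref{cols} completes the proof of \eqref{bar}.

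It is also likely that the entries of each $\beta_i$ have sum $O(\sqrt{\Lambda m})$, and that $\sum\beta_i\beta_i\T=O(N)$ in each batch. Fix signs on $Y$ with all these properties.

\medskip\noindent\emph{Signs on $U$.}
Treat the points $x\in U$ independently. Starting from $t_1=\bar t_1$, put $z_j=K_jt_j$, round $z_j$ to a vector $w_j$, and put $t_{j+1}=t_j-B_jw_j$. The entries of $w_j$ will be the values $\tau_i(x)$ in batch $j$. They are zero where $x\notin S_i$. The others are chosen as follows, provided $\|z_j\|_\infty\le1$.

For $j<h$, they are independent signs with means given by $z_j$. For $j=h$, consider for each $y$ the $n_h(x,y)$ switches whose supports contain $x$ and $y$. Choose their signs uniformly subject to $(B_hw_h)(y)=t_h(y)$, independently for different $y$. Give any remaining switches independent uniform signs. The required choice is possible, since $|t_h(y)|\le n_h(x,y)$ and
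\[
t_h(y)\equiv T_{xy}-\sum_{j<h}n_j(x,y)\equiv n_h(x,y)\pmod2.
\]
If ever $\|z_j\|_\infty>1$, declare a failure and, for the purpose of the analysis, put $w_l=z_l$ for all $l\ge j$.

In every case, $\eta_j=w_j-z_j$ has conditional mean zero, entries of absolute value at most two, and conditional covariance of norm at most two. For $j<h$ its entries are conditionally independent, and $t_{j+1}=\Gamma_jt_j-B_j\eta_j$. So for a fixed unit vector $u$,
\[
\langle u,t_j-\bar t_j\rangle=\sum_{l<j}\langle c_l,\eta_l\rangle,\qquad
\sum_{l<j}\|c_l\|^2\le\sum_{l<j}16^{-(j-1-l)}\,2\ell y_l=O(\ell y_j),
\]
with deterministic vectors $c_l$. Here we used $y_l\le2^{j-l}y_j$. It follows that $z_j$ has mean $\bar z_j$ and covariance of norm $O(\ell y_j/\nu_j)=O(\Lambda^2)$. By Azuma's inequality, it is likely that every entry of $z_j-\bar z_j$ has absolute value
\[
O\bigl(\sqrt{\Lambda\ell y_j}\,\sqrt{y_j}/\nu_j\bigr)=O(\Lambda^{5/2}\ell^{-1/2})\le\Lambda^{-4}.
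\]
Then $\|z_j\|_\infty\le2\Lambda^{-4}$, no failure occurs, and $\sum_jB_jw_j=t_1$. This is the required identity on $U\times Y$.

The signs on $U$ in batch $j$ form a matrix with rows $\bar z_j+(z_j-\bar z_j)+\eta_j$. Apply \eqref{cols} to the independent rows $z_j-\bar z_j$, after replacing by zero any row of squared norm greater than $N$. On the event just obtained, no row is replaced. Apply \eqref{cols} also to the rows $\eta_j$, conditionally on the earlier batches. Together with \eqref{bar}, this shows that the sign matrix likely has squared norm $O(\Lambda^6N)$.

Let $\omega_i$ be the sum of the signs of switch $i$ on $U\cup Y$. By Hoeffding's inequality, again conditionally on the earlier batches, it is likely that
\[
|\omega_i|\le2m/\Lambda^4+O(\sqrt{\Lambda m})\le m/\Lambda^2.
\]
Fix signs on $U$ with all these properties. The norm bounds imply that $\sum\omega_i^2=O(m\Lambda^6N)$ in each batch.

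\medskip\noindent\emph{Signs on $Z$.}
Independently for each $i$, choose the signs on $S_i\cap Z$ uniformly subject to their sum being $-\omega_i$. This is possible by (iii), since $|S_i|$ is even. The resulting vector has covariance of norm at most two, and its mean has squared norm $\omega_i^2/|S_i\cap Z|\le\Lambda^2\omega_i^2/m$. By \eqref{cols}, it is likely that the sign matrix on $Z$ has squared norm $O(\Lambda^8N)$ in each batch.

All the $\tau_i$ now have sum zero. As there are at most $\Lambda$ batches, $\sum\tau_i\tau_i\T=O(\Lambda^9N)$. Hence $\|E-E^*\|\le\Lambda^{10}N=\Lambda^{30}m$.
\end{proof}

\begin{lemma}\label{split}
If $E\in\Err(X)$ vanishes on $U\times Y$, then $E=E_1+E_2$, where $E_1\in\Err(U\cup Z)$ and $E_2\in\Err(Y\cup Z)$ have norm $O(\Lambda\|E\|)$.
\end{lemma}

\begin{proof}
Obtain $F$ from $E$ by replacing its block on $(Y\cup Z)\times(Y\cup Z)$ by zero. Then $F$ is supported on $U\cup Z$, its rows in $U$ sum to zero, and $\|F\|\le2\|E\|$. Choose a map $U\cup Z\to Z$ that fixes $Z$ and has fibres of size at most $\Lambda$, and let $\Phi$ be its $0$--$1$ matrix. The symmetric integer matrix $K=\Phi F\Phi\T$ is supported on $Z$. It has even diagonal, the same row sums as $F$, and norm at most $2\Lambda\|E\|$.

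Order $Z$ cyclically, and let $z',z''$ be the two points following $z$. For each $z$, with $K_{zz}=2c_z$, replace this diagonal entry by zero, add $c_z$ on the pairs $zz'$ and $zz''$, and subtract $c_z$ on $z'z''$. This preserves the row sums, and the total change has norm $O(\max|c_z|)$. With the modified $K$, take $E_1=F-K$ and $E_2=E-F+K$.
\end{proof}

\subsection{Completing the Construction}

\begin{proposition}\label{absorb}
Let $D=\lfloor b/\Lambda^{148}\rfloor$. There is a family of at most $b/8$ independent random switches, in which each block is a uniform $k$-set, that is likely to realize every $E\in\Err([v])$ with $\|E\|\le D$.
\end{proposition}

\begin{proof}
Form a binary tree of sets with root $[v]$. A set $X$ with $|X|\ge\Lambda^{20}$ has the children $U\cup Z$ and $Y\cup Z$. Smaller sets are leaves. A child has between $|X|/3$ and $2|X|/3$ points, so the depth is at most $\Lambda/2$. The sizes of the two children sum to at most $(1+2/\Lambda)|X|$, so the sizes at any one depth sum to at most $3v$. Put $D_X=D$ at the root and $D_X=\Lambda^{32}|X|$ elsewhere. Then $\sum_XD_X\le2D$.

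At a leaf, take the switches of Lemma \ref{small} with bound $D_X$. At any other node, take a separator, and one batch as in Lemma \ref{halve} for each of the bounds
\[
2^j\Lambda^8|X|,\qquad 1\le j\le\bigl\lceil\log_2\bigl(D_X/(\Lambda^8|X|)\bigr)\bigr\rceil.
\]
Each node uses at most $\Lambda^{143}D_X$ switches, so there are at most $b/8$ in all. It is likely that the batches for Lemma \ref{halve} and the separators are regular, and that Lemma \ref{small} applies at every leaf.

Suppose that a matrix in $\Err(X)$ of norm at most $D_X$ is to be realized at a node $X$ that is not a leaf. Repeated use of Lemma \ref{halve} leaves a remainder of norm at most $\Lambda^8|X|$. After Lemmas \ref{separate} and \ref{split}, what remains is a sum of two matrices, one in $\Err(X')$ for each child $X'$, of norm $O(\Lambda^{31}|X|)\le D_{X'}$. These are realized by induction, using disjoint families of switches.
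\end{proof}

\begin{proof}[Proof of Theorem \ref{design}]
Divide the blocks to be constructed into classes by size. Prescribe point degrees in the class of size $k$ that differ by at most one and have the correct sum. In the other class, if there is one, prescribe $r$ minus these degrees.

Fill the class of size $k$ with the switches of Proposition \ref{absorb} and with independent uniform $k$-sets, which we call \emph{free}. If the other class has at least $\Lambda^4$ blocks, fill it with free uniform sets of its size. Otherwise, fill it with consecutive intervals in a cyclic order of the points, chosen to give the prescribed degrees.

Consider a random class with $b'\ge\Lambda^4$ blocks. At least half of them are free. The class is a union of at most two sequences of independent uniform sets, one of which consists of the second blocks of the switches. So it is likely that all its degrees are within $\delta=O(\sqrt{\Lambda b'})$ of the prescribed values. It is also likely that, for all $x\ne y$, at least $b'/\Lambda$ of its free blocks contain $x$ but not $y$. Let $A$ be the incidence matrix of all $b$ blocks, and $P=P_{[v]}$. By \eqref{bern}, it is likely that
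\[
PAA\T P=\gamma P+O(\sqrt{\Lambda bv})\qquad\text{for some $0\le\gamma\le b$;}
\]
a class of intervals contributes at most $\Lambda^4v$ to the error. Fix an outcome with these properties and that of Proposition \ref{absorb}.

We next correct the degrees in each random class. While some point $x$ has too large a degree, choose a point $y$ with too small a degree, and replace $x$ by $y$ in a free block that contains $x$ but not $y$. Each point takes part in at most $\delta$ moves, so at least $b'/\Lambda-2\delta\ge b'/(2\Lambda)$ blocks are always available. Choose one that has been altered least often, and so at most $2\Lambda v\delta/b'$ times. The change in $A$ has absolute row sums at most $\delta$ and absolute column sums at most $4\Lambda v\delta/b'+2$. Its squared norm is at most their product, which is $O(\sqrt{\Lambda bv})$. Since $\|PA\|=O(\sqrt b)$, the new Gram matrix $G$ satisfies
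\[
PGP=\gamma P+O(\Lambda^{1/4}b^{3/4}v^{1/4}).
\]

The diagonal entries of $G$ are now $r$. The off-diagonal sum in row $x$ is $r(\kappa-1)$ plus the number of blocks of size $\kappa+1$ through $x$. These sums differ by at most one and have even total. Hence there is a matrix $H$ with the same diagonal and row sums whose off-diagonal part is an integer constant plus the adjacency matrix of a simple graph.

Then $E=H-G$ lies in $\Err([v])$, and
\[
E=PEP=\gamma'P+O(\Lambda^{1/4}b^{3/4}v^{1/4})
\]
for some $\gamma'$. As $E$ has trace zero, $\gamma'$ obeys the same bound as the error term. Thus $\|E\|\le\Lambda b^{3/4}v^{1/4}\le b/\Lambda^{149}$. The switches have not been altered, so they can be reset to realize $E$. The resulting family has Gram matrix $H$, and is a balanced $(v,b,r)$ system.
\end{proof}

\section{Conclusion}

For relative distances bounded away from $0$ and $1/2$, and for all large lengths, we have found $A'(n,d,e)$ exactly up to a polylogarithmic distance below the Johnson radius. From there to $J+c\sqrt n$ we have found it up to polylogarithmic factors, except in the range $cn^{1/3}<e-J<L^2n^{1/3}$, where it rises from about $n$ to about $n^{4/3}$. Beyond $J+c\sqrt n$, only its logarithm is determined, and only within a factor $O(\log n)$.

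Some parameters need no logarithmic loss. Fix $\rho=2^{-j}$ with $j\ge2$, let $q=2^{jl}\le Q$, and concatenate the code of Lemma \ref{outer} with the point--hyperplane design of the affine space $\F_{2^j}^l$. The words have length $n=Q^2(q-1)/(1-\rho)$ and weight $\rho n$. The calculation in \eqref{mean}, now with no randomness, gives distance at least $2\rho(1-\rho)n-2\rho Q$. Here $s=\Theta(Q)$ and the list has size $\Theta(ns)$. So the upper bound in (iii), and the range of (ii), are best possible up to constant factors.

It remains open whether the logarithmic factors can be removed for all parameters, and how $A'(n,d,e)$ behaves inside the jump. Our codes are nonlinear, and we do not know whether the same picture holds for linear codes.

\end{document}
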